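# Every clustering from one graph: how the Markov Cluster process depends on inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Cluster (MCL) process clusters a graph by repeatedly squaring a stochastic matrix and inflating the result. Inflation raises the entries to a power and renormalizes the columns. Two constructions for the exact process show how little of the outcome need be determined by the graph. First, let $n\ge2$, $1<r\le1+1/(40\log_2n)$, and $\delta>0$. There is a weighted undirected graph on $n$ nodes from which *every* partition of the nodes is obtained as a limit, using inflation values that lie within $\delta$ of $r$ for $n(n-1)/2$ steps and equal $r$ afterwards. Second, let inflation be constant during each run, and let this constant range over any prescribed open interval in $(1,\infty)$. A weighted graph on $n$ nodes can then produce $2^{n/6-O(1)}$ clusterings, and the number of times that the clustering changes admits no bound in terms of $n$. In both constructions the weight matrix is positive definite, all runs considered converge to $0/1$ matrices, and the conclusions persist under small perturbations of the input.

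**Key words.** graph clustering, Markov Cluster process, Hadamard power, reachable set, discrete-time controllability, parametric complexity

**AMS subject classifications.** 05C85, 15B51, 68R10, 93B03

## 1. Introduction

The object of this article is the set of clusterings that van Dongen's MCL process [4, 5] can extract from a single graph. The process starts from the random walk matrix of the graph, alternates matrix squaring with an inflation operator $\Gamma_r$, and reads a clustering from the limit. The exponent $r$ may change from step to step.

In applications, inflation is used to select the scale at which cluster structure is viewed. The theory in [5] lends support to this practice. It attaches a directed acyclic graph to every stochastic matrix that is diagonally similar to a positive semi-definite matrix (a *dpsd* matrix), and it describes infinite inflation in terms of that graph. Problem (iii) in [5, section 7] asks whether the theory extends to the whole process: which limits can be reached from a fixed matrix as the parameters vary, and which structure in the matrix do they reflect? The effect of inflation has been measured experimentally [2], and the lack of an analytic description has been remarked upon [3]. To my knowledge, no lower bounds on the number of reachable clusterings have been published.

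It is shown here that the reachable set can be as large as is logically possible. For $1<r\le1+1/(40\log_2n)$ there is a weighted graph on $n$ nodes for which slight changes to the first $n(n-1)/2$ inflation values, all others being $r$, produce each of the $n^{(1-o(1))n}$ partitions (Theorem 3.6). No auxiliary nodes are used. The tolerance on the changes is arbitrary, provided it is fixed before the graph is chosen. Consequently, the *dpsd* property implies no compatibility of any kind between the clusterings reachable from one input.

Most users keep inflation constant during a run. For that setting, and for any open interval of values in $(1,\infty)$, a weighted graph on $6\ell+O(1)$ nodes is constructed in which $\ell$ nodes move between two clusters according to an arbitrary finite script as inflation increases (Theorem 4.5). The $O(1)$ term depends only on the interval. Thus even within a tiny interval around the customary value $2$ there can be exponentially many clusterings, and a node in a graph of fixed size can change sides as often as desired.

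The article is arranged as follows. Section 2 reduces both constructions to triangular matrices. Section 3 treats varying inflation as a control problem near a repelling fixed point. Section 4 treats constant inflation, using an oscillation that arises because escape from such a point takes place in discrete time. The last section discusses limitations, open questions, and the origin of the methods.

## 2. Preliminaries

Stochastic matrices have column sums one. Logarithms are natural unless a base is shown. Inflation and one full step of the process are given by
$$(\Gamma_rM)_{ij}=\frac{M_{ij}^{\,r}}{\sum_kM_{kj}^{\,r}},\qquad F_r(M)=\Gamma_r(M^2).$$

**Definition 2.1.** A *schedule* is a real sequence $(r_i)_{i\ge1}$ with $\inf r_i>1$. The process with input $M$ and this schedule applies $F_{r_1},F_{r_2},\dots$ in succession.

In the notation of [5], all expansion values are therefore equal to two.

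**Definition 2.2.** Let $\mu$ map $\{1,\dots,n\}$ to itself with $\mu\circ\mu=\mu$. The *partition matrix* $L_\mu$ has entries $1$ in the positions $(\mu(j),j)$ and zeros elsewhere. A *graph matrix* is obtained by normalizing the columns of a symmetric positive definite matrix whose entries are positive integers.

A partition matrix is invariant under both squaring and inflation. Its clustering in the sense of [5, Definition 2.11] consists of the nonempty fibers of $\mu$. A graph matrix is the random walk matrix of a weighted undirected graph with loops, and it is irreducible and *dpsd*.

The first lemma is a version of the local convergence result discussed in [5, section 2].

**Lemma 2.3.** *For each $\rho>1$, the matrix $L_\mu$ has a neighborhood from which every schedule with all $r_i\ge\rho$ leads to $L_\mu$. Hence, for any fixed schedule, the inputs with limit $L_\mu$ form an open set of stochastic matrices.*

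*Proof.* Put $\varepsilon(M)=\max_j(1-M_{\mu(j)j})$. Then $(M^2)_{\mu(j)j}\ge M_{\mu(j)\mu(j)}M_{\mu(j)j}\ge1-2\varepsilon(M)$, so
$$\varepsilon(F_r(M))\le\Bigl(\frac{2\varepsilon(M)}{1-2\varepsilon(M)}\Bigr)^r\le\frac{\varepsilon(M)}2$$
for all $r\ge\rho$, once $\varepsilon(M)$ is small. The second statement follows from the continuity of each step. ∎

**Lemma 2.4.** *Suppose that an upper triangular stochastic matrix $T$ converges to a partition matrix under each of finitely many schedules. Then some graph matrix, and every stochastic matrix sufficiently close to it, has the same limits under these schedules.*

*Proof.* By Lemma 2.3 it suffices to approximate $T$ by graph matrices. It may be assumed that $T_{ij}$ is positive and rational for $i\le j$. For a small rational $\varepsilon>0$, set $W_{ij}=W_{ji}=\varepsilon^jT_{ij}$ for $i\le j$. The column normalization of $W$ tends to $T$ as $\varepsilon\to0$. The matrix with entries $\varepsilon^{-(i+j)/2}W_{ij}$ tends to the diagonal part of $T$, so $W$ is positive definite for small $\varepsilon$. Now clear denominators. ∎

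## 3. A graph that reaches every partition

The construction has two parts. A fixed point is found that lies in the closure of a basin of attraction for every partition. It is then shown that a suitable input can be steered onto a full neighborhood of this point, although only one scalar is available at each step.

Let $n\ge2$ and $N=n(n-1)/2$. The upper triangular stochastic matrices with positive entries on and above the diagonal are identified with $\mathbb R^N$ through
$$u_{ij}=\log\frac{M_{ij}}{M_{jj}}\quad(i<j),\qquad x_j:=M_{jj}=\Bigl(1+\sum_{l<j}e^{u_{lj}}\Bigr)^{-1}.$$
In these coordinates $\Gamma_r$ is multiplication by $r$. For $i<k<j$ write $\varphi_{ikj}(u)=u_{ik}+u_{kj}-u_{ij}$. Squaring is the real analytic map $E$ given by
$$E(u)_{ij}=u_{ij}+\log\frac{x_i+x_j+\sum_{i<k<j}x_ke^{\varphi_{ikj}(u)}}{x_j}.\tag{3.1}$$
Its derivative $DE$ is invertible everywhere, because the map $Z\mapsto MZ+ZM$ has the positive eigenvalues $x_i+x_j$.

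With $\mathbf 1$ denoting the all-one vector, define $P$ by
$$E(u)=u+(\log2)\mathbf 1+P(u).$$
Norms are the maximum norm and its operator norm. Put $B_a=\{u:\|u+a\mathbf 1\|\le a/4\}$.

**Lemma 3.1.** *If $a\ge40\log n$, then on $B_a$ both $\|P\|$ and $\|DP\|$ are at most $4ne^{-a/4}$, which is at most $1/(4a)$.*

*Proof.* Put $\omega=ne^{-a/4}$, so that $\omega\le e^{-9a/40}\le2^{-9}$. On $B_a$ all the forms $u_{ij}$ and $\varphi_{ikj}$ are at most $-a/4$. Hence each ratio $x_k/x_j$ lies within $\omega$ of $1$, and the gradient of $\log x_k$ has $\ell^1$-norm at most $\omega$. The fraction in (3.1) therefore lies in $[2-\omega,2+3\omega]$. Its gradient has $\ell^1$-norm at most
$$2\omega(1+\omega)+\omega(1+\omega)(3+2\omega)\le6\omega.$$
This gives both bounds $4\omega$. Finally, $16ae^{-9a/40}\le1$ for $a\ge40\log2$. ∎

For the rest of the section, fix $r$ with $1<r\le1+1/(40\log_2n)$ and put
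$$c=\frac{r\log2}{r-1}.$$
Then $c\ge40\log n$ and $c/r=c-\log2$.

**Lemma 3.2.** *The map $rE$ has an inverse branch $G$ that contracts $B_c$ into its interior. In particular, $rE$ has a fixed point $p$ in the interior of $B_c$, and $G^k(v)\to p$ for all $v\in B_c$.*

*Proof.* For $v\in B_c$, the equation $rE(u)=v$ reads $u=v/r-(\log2)\mathbf 1-P(u)$. The right-hand side is a contraction in $u\in B_c$. Its distance from $-c\mathbf 1$ is at most $c/(4r)+1/(4c)<c/4$. Thus there is a unique solution $G(v)\in B_c$, and it is an interior point. The Lipschitz constant of $G$ is at most
$$\frac{1-(\log 2)/c}{1-1/(4c)}<1.\qquad∎$$

**Lemma 3.3.** *For each partition of $\{1,\dots,n\}$, every neighborhood of $p$ contains a point that converges, under constant inflation $r$, to a partition matrix with that clustering.*

*Proof.* By Lemma 3.2 it is enough to find one such point in $B_c$. Let $\mu(j)$ be the least element of the block containing $j$. Set $u_{ij}=-3c/4$ if $i=\mu(j)$, and $u_{ij}=-5c/4$ otherwise.

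Let $\varepsilon$ be the maximum over $j$ of the mass of column $j$ outside the rows $j$ and $\mu(j)$. Initially $\varepsilon\le ne^{-5c/4}\le e^{-c}/(2n)$. Squaring at most doubles $\varepsilon$, since $\mu\circ\mu=\mu$. The $r$th powers of the entries of a stochastic vector sum to at least $n^{1-r}$. So after one full step,
$$\varepsilon'\le n^{r-1}(2\varepsilon)^r=\varepsilon\,(ne^c\varepsilon)^{r-1}\le2^{1-r}\varepsilon.$$
Hence $\varepsilon$ decreases to zero.

If $\mu(j)<j$, put $w=u_{\mu(j)j}$. Since $x_{\mu(j)}\ge1-\varepsilon$, the corresponding fraction in (3.1) is at least $2-\varepsilon\ge2^{7/8}$. It follows that $w'+7c/8\ge r(w+7c/8)$. Initially $w+7c/8=c/8>0$, so $w\to\infty$. The limit is therefore $L_\mu$. ∎

The next two lemmas rule out a lower-dimensional obstruction to steering.

**Lemma 3.4.** *Let $U$ be a linear subspace of $\mathbb R^N$ with $\mathbf 1\in U$ and $E(U)\subseteq U$. Then $U=\mathbb R^N$.*

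*Proof.* Let $\mathbf e_{ij}$ be the unit vectors. Let $\mathbf b_h$ have entry $1$ at the pairs $(i,h)$, entry $-1$ at the pairs $(h,j)$, and zeros elsewhere. As $q\downarrow0$, formula (3.1) gives $P(u+(\log q)\mathbf 1)=\frac q2K(u)+O(q^2)$, where
$$K(u)=\sum_{l<h}e^{u_{lh}}\,\mathbf b_h+\sum_{i<k<j}e^{\varphi_{ikj}(u)}\,\mathbf e_{ij}.$$
Thus $K(U)\subseteq U$. Sort the linear forms $u_{lh}$ and $\varphi_{ikj}$ into classes according to their restrictions to $U$. Exponentials of distinct linear forms are linearly independent. Reducing $K$ modulo $U$ therefore shows that *the coefficient vectors of each class sum to an element of $U$.*

Since $K(0)_{ij}=2(j-i)-1$, the vector with entries $j-i$ lies in $U$. On this vector every $\varphi_{ikj}$ vanishes, while $u_{lh}$ takes the value $h-l$. So for $1\le m<n$ the forms $u_{h-m,h}$ make up a union of classes, and $\sum_{h>m}\mathbf b_h\in U$. Consequently $\mathbf b_2,\dots,\mathbf b_n\in U$.

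It follows that $U$ contains all vectors $u_{ij}=\gamma_j-\gamma_i$ with $\gamma_1=0$. For such a vector,
$$1/x_j-1=e^{\gamma_j}\sum_{l<j}e^{-\gamma_l}.$$
Choosing the $\gamma_j$ in turn makes $x_2,\dots,x_n$ arbitrary in $(0,1)$, while $x_1=1$. Put $S_{ij}=x_i+x_{i+1}+\dots+x_j$. All $\varphi_{ikj}(u)$ vanish, so (3.1) yields
$$\exp\varphi_{ikj}(E(u))=\frac{S_{ik}\,S_{kj}}{x_k\,S_{ij}}.$$
The polynomials $S_{ij}$ $(i<j)$ and $x_k$ $(k\ge2)$ have degree one, and no two of them are proportional. The displayed fraction is thus in lowest terms, and its denominator determines $(i,k,j)$.

As $E(u)\in U$, each $\varphi_{ikj}$ is alone in its class. Hence $\mathbf e_{ij}\in U$ whenever $j\ge i+2$. Modulo these vectors, $\mathbf b_n\equiv\mathbf e_{n-1,n}$ and $\mathbf b_h\equiv\mathbf e_{h-1,h}-\mathbf e_{h,h+1}$ for $1<h<n$. The remaining unit vectors therefore belong to $U$ as well. ∎

An infinitesimal inflation can be applied either before or after squaring. The two choices give the vector fields
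$$X(u)=u,\qquad Y(u)=DE(u)^{-1}E(u).$$
Both are real analytic on all of $\mathbb R^N$.

**Lemma 3.5.** *Let $V$ be a nonempty embedded submanifold of the interior of $B_c$ to which $X$ and $Y$ are everywhere tangent. Then $\dim V=N$.*

*Proof.* Regard tangent spaces as subspaces of $\mathbb R^N$, and put $U=\bigcap_{u\in V}T_uV$. It will be shown that $U$ satisfies the hypotheses of Lemma 3.4.

Fix $u\in V$. The local flows of $X$ and of the constant fields in $U$ preserve $V$. So for $t$ near $1$ and small $v\in U$, the map $w\mapsto tw+v$ carries a neighborhood of $u$ in $V$ into $V$, and $T_{tu+v}V=T_uV$. This gives
$$Y(tu+v)\in T_uV.\tag{3.2}$$
By analyticity, (3.2) holds for all $t\in\mathbb R$ and $v\in U$. Taking $t=0$ and letting $u$ vary shows that $Y(U)\subseteq U$.

Next take $v=0$ and $w=tu\in B_{tc}$. By Lemma 3.1, as $t\to\infty$,
$$Y(w)-w=(I+DP(w))^{-1}\bigl((\log2)\mathbf 1+P(w)-DP(w)w\bigr)\longrightarrow(\log2)\mathbf 1.$$
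The left-hand side lies in $T_uV$. Since $u$ was arbitrary, $\mathbf 1\in U$.

Now let $u\in U$ satisfy $\|u+c\mathbf 1\|<1$, so that $\|E(u)+c\mathbf 1\|\le2$. For $t\ge1$ consider the map
$$w\mapsto tE(u)-(\log2)\mathbf 1-P(w)$$
on $B_{tc}$. It is a contraction, and its values lie within $2t+1<tc/4$ of $-tc\mathbf 1$. Its fixed point $w(t)$ depends smoothly on $t$ and satisfies $E(w(t))=tE(u)$ and $w(1)=u$.

Differentiation gives $t\,w'(t)=Y(w(t))$. As $Y(U)\subseteq U$, uniqueness of solutions implies $w(t)\in U$. Hence $E(u)=\lim_{t\to\infty}w(t)/t\in U$. This holds on an open subset of $U$, and by analyticity on all of $U$. Lemma 3.4 gives $U=\mathbb R^N$. ∎

**Theorem 3.6.** *Let $n\ge2$, $1<r\le1+1/(40\log_2n)$, and $\delta>0$. There is a graph matrix $M$ of dimension $n$ with the following property. For every partition $\mathcal P$ of $\{1,\dots,n\}$ there is a schedule with*
$$|r_i-r|<\delta\quad\text{for }i\le\tbinom n2,\qquad r_i=r\quad\text{for }i>\tbinom n2,$$
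*under which $M$ converges to a partition matrix with clustering $\mathcal P$. The same schedules give the same limits for all stochastic matrices sufficiently close to $M$.*

*Proof.* Let $E^{-1}$ be the local inverse of $E$ that sends $p/r$ to $p$. Put $G_s(v)=E^{-1}(v/s)$ and
$$\Phi_k(s_1,\dots,s_k)=G_{s_1}\circ\dots\circ G_{s_k}(p).$$
Thus $\Phi_k(s)$ is an input that the inflation values $s_1,\dots,s_k$ carry to $p$. Choose an open interval $J\subset(r-\delta,r+\delta)\cap(1,\infty)$ around $r$, so small that for $k\le N$ the map $\Phi_k$ is defined on $J^k$ and takes values in the interior of $B_c$.

Let $d\le N$ be the largest integer for which $\Phi_d$ has rank $d$ somewhere. Since $p\ne0$, one has $d\ge1$. Suppose that $d<N$. Let $V$ be the $d$-dimensional manifold that is the image of a small neighborhood of a point of rank $d$.

The vector $s_1E(\Phi_d(s))$ does not depend on $s_1$. Therefore $\partial\Phi_d/\partial s_1=-Y(\Phi_d)/s_1$, and $Y$ is tangent to $V$. Moreover,
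$$\Phi_{d+1}(s_0,s)=E^{-1}(\Phi_d(s)/s_0).$$
If $u=\Phi_d(s)$ with $s$ in the chosen neighborhood, this map has rank $\dim(T_uV+\mathbb Ru)$ at $(s_0,s)$. By maximality of $d$, the field $X$ is also tangent to $V$. This contradicts Lemma 3.5, so $d=N$.

Choose $\sigma\in J^N$ with $D\Phi_N(\sigma)$ invertible, and put $u_0=\Phi_N(\sigma)$. Let $\Psi(s,u)$ be the result of $N$ steps from $u$ with inflation values $s$. Differentiating $\Psi(s,\Phi_N(s))=p$ gives
$$D_s\Psi(\sigma,u_0)=-D_u\Psi(\sigma,u_0)\,D\Phi_N(\sigma),$$
which is invertible. So $\{\Psi(s,u_0):s\in J^N\}$ contains a neighborhood of $p$. By Lemma 3.3, the triangular input $u_0$ reaches each partition under a schedule of the required form. Lemma 2.4 completes the proof. ∎

*Remark.* By Lemma 2.3, each schedule may be switched to the value $2$ from a sufficiently late step onward without changing its limit. All partitions are thus reached within the class of processes that eventually have expansion and inflation equal to two, which is the setting of [5, Theorem 4.7(ii)].

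## 4. Constant inflation

From here on all $r_i$ equal one number $r$, and the index $t\ge0$ counts full steps. The construction uses three kinds of nodes, called sinks, timers, and followers. A timer is balanced at a special inflation value $\rho$. For $r$ slightly below $\rho$, it loses its balance after a delay proportional to $\log(1/(\rho-r))$. A follower detects the fractional part of that delay.

A *sink* is a node with diagonal entry $1$. A *timer* on sinks $\alpha_1,\dots,\alpha_{m+1}$ is a node whose column has diagonal entry $x$, entries $xy$ in the rows $\alpha_1,\dots,\alpha_m$, and entry $xy\eta$ in row $\alpha_{m+1}$, where $0\le\eta<1$. Its other entries are zero.

Squaring multiplies the diagonal entry of a timer by $x$ and its sink entries by $1+x$. The form of the column is thus preserved, with $\eta$ replaced by $\eta^{r^t}$ at time $t$. Writing $w_t=\log y_t$, one obtains
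$$\nu_t=m+\eta^{r^t},\qquad x_t=\frac1{1+\nu_ty_t},\qquad w_{t+1}=r\,f(w_t,\nu_t),\tag{4.1}$$
where $f(w,\nu)=w+\log(2+\nu e^w)$. With $x=1/(1+\nu e^w)$, the derivatives satisfy
$$f_w=\frac2{1+x},\qquad0<f_{ww}\le2x,\qquad f_\nu>0.$$

The map $rf(\cdot,\nu)$ has a unique fixed point $w^*(\nu,r)$, which is negative and decreasing in $\nu$. The number $s^*(\nu,r)=\nu e^{w^*}$ solves
$$s(2+s)^{r/(r-1)}=\nu,\tag{4.2}$$
so it increases to infinity with $\nu$. Put $x^*(\nu,r)=1/(1+s^*)$. The multiplier of the fixed point is $\lambda(\nu,r)=2r/(1+x^*)$.

**Lemma 4.1.** *Every nonempty open interval in $(1,\infty)$ contains a number $\rho$ with the following properties.*

(a) *The numbers $1/\log\lambda(m,\rho)$, $m=1,2,\dots$, are linearly independent over $\mathbb Q$.*

(b) *Let $H(\xi)=\sum_{j\in\mathbb Z}\rho^{-j}\bigl(1-e^{-\xi(2\rho)^j}\bigr)$. For some $b_0>1$, the function $H(b_0\xi)-2H(\xi)$ takes both signs on $(1,\infty)$.*

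*Proof.* Each property fails for at most countably many $\rho$.

The functions $1/\log\lambda(m,r)$ are analytic in $r>1$. As $r\to\infty$, (4.2) gives $x^*=(1+m)^{-1/2}+O(1/r)$. Hence $\log\lambda(m,r)=\log r+c_m+O(1/r)$ with distinct constants $c_m$. If a finite sum $\sum q_m/\log\lambda(m,r)$ vanishes identically, then the rational function $\sum q_m/(v+c_m)$ is $O(e^{-v})$ as $v\to\infty$. This forces all $q_m=0$. Each nontrivial rational relation thus holds only on a discrete set, which settles (a).

For (b), put $\Lambda=\log2\rho$ and $\kappa=(\log\rho)/\Lambda\in(0,1)$. The function $\Theta(v)=e^{-\kappa v}H(e^v)$ is continuous and has period $\Lambda$. With $z=\kappa+2\pi i/\Lambda$, unfolding the sum gives
$$\int_0^\Lambda\Theta(v)e^{-2\pi iv/\Lambda}\,dv=\int_0^\infty(1-e^{-\xi})\,\xi^{-z-1}\,d\xi=\frac{\Gamma(1-z)}z\ne0,$$
where $\Gamma$ is Euler's function. Take $b_0=2^{1/\kappa}$. Then
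$$H(b_0e^v)-2H(e^v)=2e^{\kappa v}\bigl(\Theta(v+\log b_0)-\Theta(v)\bigr).$$
The periodic factor has mean zero. Its first Fourier coefficient is nonzero unless $(\log b_0)/\Lambda=\log2/\log\rho$ is an integer. Outside that case it takes both signs in every period. ∎

Fix such a $\rho$. The symbols $w^*,x^*,\lambda$ without arguments refer to $(m,\rho)$. Thus $x^*\to0$ and $\lambda\to2\rho$ as $m\to\infty$. A bar marks a quantity computed with $r=\rho$. Initial data never depend on $r$.

**Lemma 4.2.** *For each $m$ there is $\beta=\beta_m>0$ such that, for every $b\ge1$, some timer has the following properties. It satisfies $\bar x_t\le x^*$, $\bar w_t\le w^*$, and $\bar w_t\to w^*$. With $a_t=-\partial w_t/\partial r$ evaluated at $r=\rho$, the sequence $a_t/\lambda^t$ increases to $b\beta$.*

*Proof.* Allow $\eta\in[0,1]$ for the moment. The inverses of the maps $\rho f(\cdot,\bar\nu_t)$ are increasing and contract by a factor at most $1/\rho$. Their fixed points lie in $[w^*(m+1,\rho),w^*]$. So (4.1) with $r=\rho$ has a unique orbit in this interval, and each term of the orbit is continuous in $\eta$. Take its initial value for $w_0$.

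Since $\bar\nu_t$ is nonincreasing, the same argument started at time $t$ gives
$$w^*(\bar\nu_t,\rho)\le\bar w_t\le w^*.$$
Thus $\bar w_t-w^*=O(\eta^{\rho^t})$. Also $\bar\nu_t\bar y_t\ge s^*(\bar\nu_t,\rho)\ge s^*(m,\rho)$, which means that $\bar x_t\le x^*$.

Differentiating (4.1) gives $a_0=0$ and
$$a_{t+1}=\lambda_ta_t+g_t,\tag{4.3}$$
where
$$\lambda_t=\frac{2\rho}{1+\bar x_t}\ge\lambda,\qquad g_t=-\frac{\bar w_{t+1}}\rho-\rho f_\nu\frac{\partial\nu_t}{\partial r}\ge-\frac{w^*}\rho>0.$$
Therefore $a_t/\lambda^t$ increases to
$$\beta(\eta)=\sum_{i\ge0}g_i\lambda^{-i-1}\prod_{j>i}\frac{\lambda_j}\lambda.$$
For $\eta$ in a compact subset of $[0,1)$, the $g_i$ are uniformly bounded and $\lambda_j/\lambda=1+O(\eta^{\rho^j})$. So $\beta(\eta)$ is finite and continuous on $[0,1)$.

As $\eta\uparrow1$, each $\lambda_j$ tends to $\lambda(m+1,\rho)>\lambda$. All factors $\lambda_j/\lambda$ are at least $1$, so $\beta(\eta)\to\infty$. Put $\beta=\beta(0)$ and apply the intermediate value theorem. ∎

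A timer as in Lemma 4.2 is said to have *sensitivity* $b$. In the next two lemmas $b$ is fixed, $\xi$ ranges over a fixed compact subset of $[1,\infty)$, $T$ is a positive integer, and
$$r=\rho-\delta,\qquad\delta=\frac{\xi}{\beta\lambda^T}.\tag{4.4}$$

Estimates are asserted for $m$ large, and then for $T$ large in terms of $m$. Accordingly, $o(1)$ denotes a quantity $Z$ with
$$\lim_{m\to\infty}\limsup_{T\to\infty}\sup_\xi|Z|=0.$$
Constants $C$ are independent of $m$, $T$, $t$, and $\xi$. Constants $C_m$ may depend on $m$. In particular, it may be assumed that $\lambda$ and $\lambda(m,r)$ are at least $3\rho/2$, and one has $C_m\delta T\rho^T=o(1)$.

**Lemma 4.3.** *A timer of sensitivity $b$ satisfies*

(a) $|x_t-\bar x_t|\le Cx^*\lambda^{t-T}+C_m\delta$ *for* $t\le T$;

(b) $x_{T+j}/x^*=e^{-b\xi(2\rho)^j}+o(1)$ *for each fixed* $j\in\mathbb Z$;

(c) $x_t\le Cx^*\exp\bigl(-\tfrac12(3\rho/2)^{t-T}\bigr)$ *for* $t\ge T$.

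*Proof.* Put $d_t=w_t-\bar w_t$, so that $d_0=0$. For fixed $m$, the first two $r$-derivatives of $\nu_t$ are bounded near $\rho$, uniformly in $t$. Also $f_{ww}(w,\bar\nu_t)\le2x^*$ for $w\ge\bar w_t$. As long as $d_t$ is nonnegative and bounded, Taylor's formula gives
$$|d_{t+1}-\lambda_td_t-\delta g_t|\le Cx^*d_t^2+C_m\delta(\delta+d_t).$$
As $g_t\ge-w^*/\rho$, this can be written
$$d_{t+1}=(\lambda_td_t+\delta g_t)(1+\varepsilon_t),\qquad|\varepsilon_t|\le Cx^*d_t+C_m\delta.$$

Fix $j$ and let $1\le t\le T+j$. Suppose inductively that $0\le d_i\le2\delta a_i$ for $i<t$. Since $\delta a_i\le b\xi\lambda^{i-T}$, one has $\sum_{i<t}|\varepsilon_i|=o(1)$. Comparison with (4.3) places $d_t/(\delta a_t)$ between $\prod_{i<t}(1-|\varepsilon_i|)$ and $\prod_{i<t}(1+|\varepsilon_i|)$. The induction continues, and $d_t=(1+o(1))\delta a_t$ uniformly for $t\le T+j$. In particular,
$$0\le d_t\le C\lambda^{t-T}\quad(t\le T),\qquad d_{T+j}=b\xi(2\rho)^j+o(1).$$
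Now $1/x_t-1=(1/\bar x_t-1)\,e^{d_t}\,\nu_t/\bar\nu_t$, and $1\le\nu_t/\bar\nu_t\le1+C_m\delta$. This gives (a). It also gives (b), because $\bar x_{T+j}/x^*=1+o(1)$ and $x^*=o(1)$.

For (c), convexity of $f$ in $w$ and the inequality $\nu_t\ge m$ imply
$$w_{t+1}-w^*(m,r)\ge\lambda(m,r)\bigl(w_t-w^*(m,r)\bigr).$$
At time $T$ the difference in parentheses is $b\xi+o(1)\ge1/2$. Since $x_t\le e^{-w_t}/m$ and $e^{-w^*(m,r)}/m\le2x^*$, statement (c) follows. ∎

A *side* consists of $k\in\{1,2\}$ identical timers together with their common sinks. A *follower* is a node with zero row whose column is supported on two disjoint sides. On a given side, it has one positive entry $\pi$ in each timer row, entries $\pi z$ in the rows $\alpha_1,\dots,\alpha_m$, and entry $\pi z\eta$ in row $\alpha_{m+1}$.

Put $\zeta=kxy/z$. Squaring multiplies the follower's timer entries by $x$ and its sink entries by $1+\zeta$. Thus its form is preserved, and
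$$z_{t+1}=\bigl(z_t(1+\zeta_t)/x_t\bigr)^r.\tag{4.5}$$
By (4.1), $y_{t+1}=(y_t(1+x_t)/x_t)^r$. In terms of $\chi=\log(y/z)$, it follows that
$$\zeta_t=kx_te^{\chi_t},\qquad\chi_{t+1}=r\,\psi(\chi_t,x_t),\tag{4.6}$$
where $\psi(\chi,x)=\chi+\log(1+x)-\log(1+kxe^\chi)$. These recurrences do not involve the other side. Define the *score* of the side by
$$S(r)=\sum_{t\ge0}r^{-t}\log(1+\zeta_t).$$

**Lemma 4.4.** *Consider a side with $k$ timers of sensitivity $b$. For large $m$, the value $z_0$ can be chosen so that $S(\rho)$ is finite and, for $r$ as in (4.4), $\zeta_t\to0$ and*
$$S(\rho)-S(r)=x^*\rho^{-T}\bigl(kH(b\xi)+o(1)\bigr).$$

*Proof.* For $|\chi|\le1$ one has $|\psi(\chi,\bar x_t)-\chi|\le6x^*$. For large $m$, the image of the interval $|\chi|\le6\rho x^*/(\rho-1)$ under $\rho\psi(\cdot,\bar x_t)$ therefore contains that interval. By compactness, some $\chi_0$ gives $|\bar\chi_t|\le Cx^*$ for all $t$. This determines $z_0$ and makes $S(\rho)$ finite.

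Put $\Delta_t=|\chi_t-\bar\chi_t|$. The function $\psi$ is $1$-Lipschitz in $\chi$, and $\psi(\bar\chi_t,\cdot)$ is $C$-Lipschitz. Hence
$$\Delta_{t+1}\le\rho\Delta_t+C|x_t-\bar x_t|+C\delta.$$
Using Lemma 4.3 and $\lambda\ge3\rho/2$, summation gives
$$\Delta_t\le Cx^*\lambda^{t-T}+C_m\delta\rho^t\quad(t\le T),\qquad\Delta_t\le Cx^*\rho^{t-T}\quad(t\ge T).$$
Substituting these bounds and Lemma 4.3 into (4.6) yields
$$\begin{aligned}
|\zeta_t-\bar\zeta_t|&\le Cx^*\lambda^{t-T}+C_m\delta\rho^t&&(t\le T),\\
\zeta_t&\le Cx^*\exp\bigl(Cx^*\rho^{t-T}-\tfrac12(3\rho/2)^{t-T}\bigr)&&(t\ge T).
\end{aligned}$$
In particular $\zeta_t\to0$, and both $\zeta_t$ and $\bar\zeta_t$ are at most $Cx^*$ for all $t$.

Replacing the weights $r^{-t}$ in $S(r)$ by $\rho^{-t}$ changes the sum by at most $C\delta$. So
$$\frac{\rho^T}{x^*}\bigl(S(\rho)-S(r)\bigr)=\sum_{j\ge-T}\rho^{-j}\,\frac{\log(1+\bar\zeta_{T+j})-\log(1+\zeta_{T+j})}{x^*}+o(1).$$
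For fixed $j$, both $\chi_{T+j}$ and $\bar\chi_{T+j}$ are $o(1)$. By Lemma 4.3(b), the $j$th term is
$$k\rho^{-j}\bigl(1-e^{-b\xi(2\rho)^j}\bigr)+o(1).$$
The terms are bounded by $C\rho^{-j}$ for $j\ge0$. For $j<0$ they are bounded by $C(3/2)^j$, apart from errors whose total is at most $C_m\delta T\rho^T=o(1)$. Dominated convergence finishes the proof. ∎

The final step uses Kronecker's theorem [7, Chapter XXIII] in the following form. If $\omega_1,\dots,\omega_\ell$ are linearly independent over $\mathbb Q$, then $(\tau\omega_1,\dots,\tau\omega_\ell)$ enters every nonempty open subset of $(\mathbb R/\mathbb Z)^\ell$ for arbitrarily large real $\tau$.

**Theorem 4.5.** *For every nonempty open interval $J\subset(1,\infty)$ there is an integer $n_0$ with the following property. Let $\ell\ge1$ and $n\ge6\ell+n_0$, and let $A_1,\dots,A_h$ be any finite sequence of subsets of $\{1,\dots,\ell\}$. Then there are a graph matrix $M$ of dimension $n$, distinct nodes $\alpha,\alpha',v_1,\dots,v_\ell$, and values $r^{(1)}<\dots<r^{(h)}$ in $J$ such that the following holds for every $q$.*

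*Under constant inflation $r^{(q)}$, the matrix $M$ converges to a partition matrix that separates $\alpha$ from $\alpha'$. The node $v_i$ is clustered with $\alpha$ if $i\in A_q$, and with $\alpha'$ otherwise.*

*The same is true for all stochastic matrices sufficiently close to $M$.*

*Proof.* Take $\rho\in J$ and $b_0$ from Lemma 4.1. Choose compact intervals $I_+$ and $I_-$ in $(1,\infty)$, of positive length, on which $H(b_0\xi)-2H(\xi)$ is positive and negative, respectively.

*One follower.* Given $m$, attach a follower $v$ to two sides. The first has two timers of sensitivity $1$ on sinks $\alpha_1,\dots,\alpha_{m+1}$. The second has one timer of sensitivity $b_0$ on sinks $\alpha'_1,\dots,\alpha'_{m+1}$. Primes refer to the second side. Choose $z_0$ and $z_0'$ by Lemma 4.4.

Let $\theta_t$ be the logarithm of the ratio of the entries of column $v$ in the rows $\alpha_1$ and $\alpha_1'$. Then
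$$\theta_{t+1}=r\bigl(\theta_t+\log(1+\zeta_t)-\log(1+\zeta'_t)\bigr).\tag{4.7}$$
The relative weight of the two sides is still free, so one may set $\theta_0=S'(\rho)-S(\rho)$. For $r$ as in (4.4), Lemma 4.4 gives
$$\lim_{t\to\infty}r^{-t}\theta_t=\theta_0+S(r)-S'(r)=x^*\rho^{-T}\bigl(H(b_0\xi)-2H(\xi)+o(1)\bigr).$$
Hence there is $m_0$, depending only on the choices made for $J$, with the following property. For each $m\ge m_0$ and all sufficiently large $T$, one has $\theta_t\to+\infty$ if $\xi\in I_+$, and $\theta_t\to-\infty$ if $\xi\in I_-$.

*Many followers.* Take two families of $m_0+\ell$ sinks each. For $i=1,\dots,\ell$, add a follower $v_i$ and three new timers as above, with $m=m_0+i-1$. Sinks can be shared, because their columns never change. This uses $6\ell+2m_0$ nodes. Put $n_0=2m_0$, and make any remaining nodes sinks. Listing sinks first, then timers, then followers, gives an upper triangular stochastic matrix.

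Write $\tau=\log(1/\delta)$. For a given $m$, equation (4.4) has a solution with $T\in\mathbb Z$ and $\xi\in I_\pm$ whenever $\tau/\log\lambda(m,\rho)$ lies in a certain open arc modulo $1$. Moreover, $T\to\infty$ as $\tau\to\infty$. By Lemma 4.1(a) and Kronecker's theorem, each pattern of signs for the $\ell$ followers occurs for arbitrarily small $\delta$. Choose $r^{(1)}<\dots<r^{(h)}<\rho$ in $J$ in turn, so that at $r^{(q)}$ the sign for $v_i$ is positive exactly when $i\in A_q$.

*Breaking ties.* At each $r^{(q)}$ and on every side, Lemmas 4.3 and 4.4 give $y_t\to\infty$, $x_ty_t\to1/m$, and $z_t=kx_ty_t/\zeta_t\to\infty$. So at some time $t_1$, for all $q$ and all timers and followers,
$$y>1,\qquad z>1,\qquad|\theta|>\frac{r\log3}{r-1},\tag{4.8}$$
and each $\theta$ has the prescribed sign.

In the initial timer and follower columns, multiply the entries in all sink rows other than $\alpha_1$ and $\alpha_1'$ by $1-\varepsilon$, and renormalize. Measure $y$ and $z$ at the first sink of each side. Then (4.1), (4.5), and (4.7) remain valid with
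$$\nu_t=1+(1-\varepsilon)^{r^t}\bigl(m-1+\eta^{r^t}\bigr).$$
For small $\varepsilon>0$, conditions (4.8) and the signs at time $t_1$ are unchanged.

From time $t_1$ on, $y_{t+1}\ge y_t^r$ and $z_{t+1}\ge z_t^r$, so both tend to infinity. Also $\zeta_t\le k/z_t\le2$. By (4.7) and (4.8), $|\theta_t|\to\infty$ without a change of sign. Finally, on each side the entries at the other sinks become negligible relative to the entry at the first sink. The limit is therefore a partition matrix with the required clustering, where $\alpha=\alpha_1$ and $\alpha'=\alpha'_1$. Lemma 2.4 supplies the graph matrix. ∎

**Corollary 4.6.** *Let $J$ and $n_0$ be as in Theorem 4.5, and let constant inflation range over $J$.*

(i) *For $n\ge n_0+6$, some graph matrix of dimension $n$ has at least $2^{\lfloor(n-n_0)/6\rfloor}$ different limit clusterings.*

(ii) *For every $h$, some graph matrix of the fixed dimension $n_0+6$ has a pair of nodes that are alternately together and apart at $h$ increasing inflation values.*

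*Proof.* For (i), list all subsets. For (ii), take $\ell=1$ and alternate the two subsets. ∎

## 5. Conclusions, open questions, and related research

The structure theory of [5] describes individual iterands. Theorem 3.6 shows that positive definiteness alone cannot extend it to a restriction on the family of reachable clusterings. Theorem 4.5 shows that holding inflation constant restores neither a polynomial bound on that family nor any monotonicity of cluster membership.

These are worst-case statements about exact arithmetic without pruning. The edge weights are of very different sizes, and no lower bound is given for the radius of the neighborhoods in which the conclusions persist. The results also do not characterize the reachable set of an arbitrary given matrix. The following questions remain.

(i) Does Theorem 3.6 hold for $r=2$ and all $n$? The proof needs $r-1=O(1/\log n)$ to keep the fixed point near the identity matrix.

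(ii) Can constant inflation produce $n^{\Omega(n)}$ clusterings of one graph?

(iii) How many clusterings can be reached from an unweighted graph?

Several of the methods have precedents. Choosing a composition of maximal rank, as in Theorem 3.6, is Krener's argument for accessibility [9]. Vector fields such as $X$ and $Y$ belong to the Lie-algebraic approach to discrete-time control developed by Jakubczyk and Sontag [8]. Using instability to reach distant targets with small parameter changes is the principle of targeting [11]. The steps specific to MCL are the triangular reduction and Lemmas 3.3–3.5.

The function $H$ is a harmonic sum, and the computation of its periodic fluctuation is a standard Mellin transform argument [6]. Complicated dependence on one parameter is known for other algorithms. Examples are the exponentially long Lasso paths of Mairal and Yu [10] and the families of linkage algorithms with linear pseudo-dimension studied by Balcan et al. [1]. For the Lasso the number of pieces is bounded in terms of the number of variables, and Corollary 4.6(ii) shows that MCL has no corresponding bound.

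## References

[1] M.-F. Balcan, V. Nagarajan, E. Vitercik, and C. White, *Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems*, in Proceedings of the Conference on Learning Theory, 2017; arXiv:1611.04535.

[2] S. Brohée and J. van Helden, *Evaluation of clustering algorithms for protein-protein interaction networks*, BMC Bioinformatics, 7 (2006), article 488.

[3] M. Ceccarello, C. Fantozzi, A. Pietracaprina, G. Pucci, and F. Vandin, *Clustering uncertain graphs*, arXiv:1612.06675.

[4] S. van Dongen, *Graph Clustering by Flow Simulation*, Ph.D. thesis, University of Utrecht, 2000.

[5] S. van Dongen, *Graph clustering via a discrete uncoupling process*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 121–141.

[6] P. Flajolet, X. Gourdon, and P. Dumas, *Mellin transforms and asymptotics: Harmonic sums*, Theoret. Comput. Sci., 144 (1995), pp. 3–58.

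[7] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press, 1979.

[8] B. Jakubczyk and E. D. Sontag, *Controllability of nonlinear discrete-time systems: A Lie-algebraic approach*, SIAM J. Control Optim., 28 (1990), pp. 1–33.

[9] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974), pp. 43–52.

[10] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proceedings of the International Conference on Machine Learning, 2012.

[11] T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke, *Using chaos to direct trajectories to targets*, Phys. Rev. Lett., 65 (1990), pp. 3215–3218.
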